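# When Does the Terminal Velocity Exist?

Claude

*Autonomous unpublished manuscript*

## Abstract

Terminal Velocity Matching (TVM) trains a generator to reproduce the velocity with which a flow matching trajectory arrives at time $s$, and then samples at $s=0$. We determine when this velocity has a limit at $s=0$, for every compactly supported data distribution. Almost surely, it does exactly when three conditions hold at the generated sample: the data have a tangent plane, the residual variances of local PCA are summable over scales, and the products of the local normal projections converge. The last condition concerns holonomy. Under the first two, we prove that the velocity is asymptotically parallel transported from one scale to the next. We construct data on a curve of finite length in $\mathbb R^3$ for which this transport makes almost every velocity rotate forever. Finally, for Ahlfors regular data of dimension $\alpha$, we prove that the terminal velocity error of any smooth network has logarithmic average at least $\lceil\alpha\rceil-\alpha$ as $s\to0$. This bound is sharp.

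## 1 Introduction

*Does a flow matching trajectory have a velocity at the moment it reaches the data?* Zhou et al. (2025) learn a displacement $f_\theta(x_t,t,s)$ by matching $\partial_sf_\theta$ to the velocity of the true trajectory for $s\in[0,t]$. Their network is smooth in $s$, so its own paths always have a velocity at $s=0$. For the true paths this is unclear. The field has a factor $1/s$, and as $s$ decreases it responds to ever finer structure in the data.

Earlier analyses of the terminal stage treat smooth densities, finite sets and regular supports such as manifolds (Wan et al., 2024; Li & Zhu, 2026; Biccari et al., 2026). We give a necessary and sufficient condition that assumes only compact support, and we identify the limit whenever it exists.

One might expect the answer to be that the data must be flat enough. Flatness is necessary, but it is not sufficient, even in the square-summable sense that characterizes rectifiable sets. As the noise decreases, the best-fitting local plane moves and carries the velocity with it. The planes can converge while sweeping out infinite signed area, and then the velocity never stops turning.

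Failure of convergence also limits what a network can fit. For fractal data we prove a sharp lower bound on the terminal velocity error that does not depend on the size of the network.

## 2 Preliminaries: Flow Matching Near the Data

Let $\mu=p_0$ be a compactly supported probability measure on $\mathbb R^D$. Let $X\sim\mu$ and $Z\sim\mathcal N(0,I)$ be independent, and let $p_s$ be the law of $(1-s)X+sZ$. Flow matching (Lipman et al., 2023; Liu et al., 2023) uses the field
$$u(x,s)=\mathbb E[Z-X\mid (1-s)X+sZ=x].$$
We write $x_s=\psi(x_t,t,s)$ for its trajectory from $x_t\sim p_t$, where $t>0$. Thus $x_s\sim p_s$. By the *terminal velocity* of this trajectory we mean $\lim_{s\to0}u(x_s,s)$.

Put $\gamma_r=\mathcal N(0,r^2I)$. For a nonzero measure $\nu$ of polynomial growth, let $m_\nu(y,r)$ be the mean of the probability measure proportional to $e^{-|z-y|^2/2r^2}\nu(dz)$. With
$$\sigma=\frac{s}{1-s},\qquad \tau=\log\frac1\sigma,\qquad y_\sigma=\frac{x_s}{1-s},$$
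we have $y_\sigma\sim\mu*\gamma_\sigma$ and
$$\frac{dy_\sigma}{d\sigma}=\xi:=\frac{y_\sigma-m_\mu(y_\sigma,\sigma)}{\sigma}=\mathbb E[Z\mid X+\sigma Z=y_\sigma].\tag{1}$$
Jensen's inequality gives $\mathbb E|\xi|^p\le\mathbb E|Z|^p$ for $p\geq1$. Hence the endpoint $y_0=x_0\sim\mu$ exists almost surely, and $\mathbb E|y_\sigma-y_0|^2\le D\sigma^2$. Also,
$$u(x_s,s)=\frac{\xi}{1-s}-y_\sigma,\qquad \frac{x_s-x_0}{s}=\frac{y_\sigma-y_0}{\sigma}-y_0.\tag{2}$$
Many trajectories can share an endpoint. We denote the conditional law of the trajectory given $x_0=x$ by $\mathbb P^x$.

## 3 Existence of the Terminal Velocity

Fix $x\in\operatorname{supp}\mu$ and magnify the data around it:
$$\mu_\tau(A)=\frac{\mu(x+e^{-\tau}A)}{\mu(B(x,e^{-\tau}))}.$$
Let $\Sigma_\tau$ be the covariance of $\mu_\tau$ restricted to the closed unit ball. This is the matrix that local PCA diagonalizes at radius $e^{-\tau}$.

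**Three conditions.** The first condition is qualitative.

① *Tangent plane.* There is a subspace $T$, of dimension $k\in\{0,\dots,D\}$, such that $\mu_\tau\to\nu_T$ vaguely as $\tau\to\infty$. Here $\nu_T$ is Lebesgue measure on $T$, normalized to give the unit ball mass one.

Given ①, let $P$ and $Q$ be the orthogonal projections onto $T$ and $T^\perp$. For large integers $n$, let $Q_n$ project onto the $D-k$ eigenvectors of $\Sigma_n$ with the smallest eigenvalues. Let $\beta_n^2=\operatorname{tr}(Q_n\Sigma_n)$ be the variance that PCA discards.

② *Summable residual variance.* $\sum_n\beta_n^2<\infty$.

③ *Convergent holonomy.* For every large $n_0$, the product $Q_nQ_{n-1}\cdots Q_{n_0}$ converges as $n\to\infty$.

**Theorem 1 (Existence criterion).** *For $\mu$-almost every $x$, the following hold under $\mathbb P^x$.*

*(a) If ①, ② and ③ hold, the terminal velocity exists almost surely and has law $\mathcal N(-x,Q)$.*

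*(b) Otherwise it almost surely does not exist, and $s\mapsto x_s$ is not even differentiable at $s=0$.*

**Parallel transport across scales.** Suppose only that ① and ② hold. For large $n_0$ there is a constant $D\times(D-k)$ matrix $W_*$ such that the columns of $W_n=Q_n\cdots Q_{n_0}W_*$ are asymptotically orthonormal (Lemma 2). Interpolate linearly to obtain $W_\tau$. This frame depends only on the data, and it may fail to converge. The velocity follows it in either case.

**Theorem 2 (Transport law).** *For $\mu$-almost every $x$ satisfying ① and ②, there is a random vector $\zeta$, with law $\mathcal N(0,I_{D-k})$ under $\mathbb P^x$, such that almost surely*
$$u(x_s,s)=-x+W_\tau\zeta+o(1)\qquad(s\to0).$$

**Winding.** When $k=0$ or $k\ge D-1$, condition ③ follows from the other two. The first remaining case is a curve in $\mathbb R^3$, and there it can fail.

**Theorem 3 (Infinite winding).** *There is a probability measure on a curve of finite length in $\mathbb R^3$ that satisfies ① and ② almost everywhere and has the following property. Almost surely, the vector $u(x_s,s)+x_0$ approaches the normal plane at $x_0$, its length converges to a positive limit, and its angle in that plane is*
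$$(c(x_0)+o(1))\,(\log(1/s))^{1/8},\qquad c(x_0)\ne0.$$

The measure in Theorem 3 is singular with respect to length. For data with a density on a set of finite Hausdorff measure, cancellation prevents winding and the criterion simplifies. Call a measure *$k$-rectifiable* if it is absolutely continuous with respect to $\mathcal H^k$ and is carried by countably many $k$-dimensional Lipschitz graphs.

**Corollary 1.** *The terminal velocity exists almost surely for every countable mixture of rectifiable measures, of any dimensions. Conversely, suppose $\mu\ll\mathcal H^\alpha|_E$ for a Borel set $E$ with $\mathcal H^\alpha(E)<\infty$. Then the part of $\mu$ on which it exists is zero if $\alpha\notin\mathbb Z$, and is $\alpha$-rectifiable otherwise.*

All proofs are in Appendix A.

## 4 Consequences for Training

**An error floor.** Fix $t>0$. The terminal velocity error of Zhou et al. (2025) is
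$$\mathcal E_\theta(s)=\mathbb E\,\big|\partial_sf_\theta(x_t,t,s)-u(\psi(x_t,t,s),s)\big|^2 .$$
Call a model *admissible* if $s\mapsto\partial_sf_\theta(\cdot,t,s)$ is continuous from $[0,t]$ to $L^2(p_t)$. This holds whenever $\partial_s f_\theta$ is continuous and grows at most polynomially in $x$, uniformly in $s$.

If the terminal velocity exists almost surely, the moment bounds of Section 2 show that the true displacement is admissible, so zero error is attainable. Now suppose instead that $\mu$ is *Ahlfors $\alpha$-regular*, meaning that $\mu(B(x,r))\asymp r^\alpha$ uniformly for $x\in\operatorname{supp}\mu$ and $r\le1$.

**Theorem 4 (Sharp error floor).** *Let $\mu$ be Ahlfors $\alpha$-regular with $\alpha>0$. Suppose the $k$-th largest eigenvalue of $\Sigma_\tau$ is bounded away from zero over $x\in\operatorname{supp}\mu$ and $\tau\ge0$. This is always true for $k=\lceil\alpha\rceil$. Then every admissible model satisfies*
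$$\liminf_{\varepsilon\to0}\frac1{\log(1/\varepsilon)}\int_\varepsilon^t\mathcal E_\theta(s)\,\frac{ds}{s}\ \ge\ k-\alpha .$$
*If $\mu$ lies in a $k$-dimensional subspace, the infimum of the left side over admissible models equals $k-\alpha$.*

This is compatible with the Wasserstein guarantee for TVM, which integrates the error against $ds$. It rules out a single network that is accurate uniformly down to $s=0$.

**The proxy at the endpoint.** TVM replaces the true velocity by a learned field evaluated at the arrival point. At $s=0$ this is a function of the sample alone. When the terminal velocity exists, Theorem 1 shows that every function of $x_0$ misses it by at least the mean codimension $\mathbb E[D-k]$ in mean square. The displacement network has no such limitation, because it sees $x_t$.

## 5 Connection to Prior Works

**Flow map objectives.** The Lagrangian equation of Boffi et al. (2025) and the terminal velocity condition of Zhou et al. (2025) are posed up to and including the data time. Theorem 1 determines when the true flow map has the derivative that these conditions require there.

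**Terminal dynamics.** Wan et al. (2024) prove convergence of positions for a class of supports that includes submanifolds. Biccari et al. (2026) describe the late dynamics for finite data, including the rate $|x_s-x_0|=O(s)$. Li & Zhu (2026) compute the endpoint field for smooth distributions, which is $-x$ in our time convention. Our criterion covers all these data classes and explains what happens outside them.

## 6 Related Works

**Geometric measure theory.** Tangent measures are due to Preiss (1987). Our proof of necessity follows the blow-up strategy that Mattila & Preiss (1995) used for principal values of singular integrals. Condition ② is a normalized form of the square function of Jones (1990). Under a density hypothesis, its finiteness characterizes rectifiability (Tolsa, 2015; Azzam & Tolsa, 2015). The estimates in Appendix A.6 are versions of those of Dorronsoro (1985) and Tolsa (2015). The averaging step in Appendix A.3 is modeled on Cotlar's inequality.

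**Holonomy.** Transport by slowly varying projections goes back to Kato (1950), and its holonomy is the geometric phase of Berry (1984). Singer & Wu (2012) use local PCA to transport vectors between points of a manifold. Here the transport is between scales at one point.

**Gaussian smoothing.** Comparing heat flow trajectories through a one-sided Hessian bound is the method of Kim & Milman (2012). The link between denoising error and dimension used in Appendix A.7 is due to Wu & Verdú (2011).

## 7 Examples

The last column is the infimum over admissible models of the average in Theorem 4.

| Data | Terminal velocity given $x_0$ | Error floor |
|---|---|---|
| Any density on $\mathbb R^D$ | $-x_0$ | $0$ |
| Finitely many points | $\mathcal N(-x_0,I)$ | $0$ |
| Any density on a Lipschitz graph | $\mathcal N(-x_0,Q)$ | $0$ |
| The digit measure $\lambda$ on $\mathbb R$ (Appendix A.5) | $-x_0$ | $0$ |
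| The same measure lifted to the curve of Theorem 3 | none (winds) | not computed |
| Middle-thirds Cantor measure | none | $1-\log2/\log3$ |
| Four-corner Cantor measure in $\mathbb R^2$ ($\alpha=1$, $k=2$) | none | $1$ |

The measure $\lambda$ is singular, by Kakutani's dichotomy for product measures. The fourth row therefore shows that rectifiability is not necessary in general. The fifth shows that a tangent plane and a finite square function are not sufficient.

## 8 Conclusion

The terminal velocity exists exactly where the data have a tangent plane, summable residual variance and convergent holonomy. The holonomy condition is a real obstruction from dimension three on, and fractal data impose a sharp error floor. These results concern the exact, unguided flow. We have not treated classifier-free guidance, whose marginals are not Gaussian smoothings of a fixed measure.

## A Theorems and Derivations

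Balls are closed, $B_R=B(0,R)$, and matrices carry the Frobenius norm. A prime on a function of $\tau$ denotes $d/d\tau$, and $\Delta a_n=a_{n+1}-a_n$. Constants may depend on $D$, the base point and fixed radii.

We use three standard facts about Radon measures on $\mathbb R^D$ (Mattila, 1995, Chapter 2). Almost every point is a Lebesgue point of a given integrable function. Ratios of ball masses converge almost everywhere to the Radon–Nikodym derivative. The centered maximal operator $\mathcal M$ is bounded on $L^2$.

### A.1 The Rescaled Flow

Fix $x\in\operatorname{supp}\mu$. Put $m_\tau=m_{\mu_\tau}(\cdot,1)$ and $J_\tau=\nabla m_\tau$. The matrix $J_\tau(\eta)$ is the covariance of the probability measure proportional to $e^{-|z-\eta|^2/2}\mu_\tau(dz)$.

For any trajectory, whether or not it ends at $x$, set $\eta_\tau=e^\tau(y_{e^{-\tau}}-x)$. Equation (1) becomes
$$\eta'=m_\tau(\eta),\qquad \xi=\eta-m_\tau(\eta).\tag{3}$$
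Let $\delta$ be the difference of two solutions, and let $H$ be the average of $J_\tau$ over the segment between them. Then
$$\delta'=H\delta,\qquad (|\delta|^2)'=2|H^{1/2}\delta|^2\ge0.\tag{4}$$

We repeatedly use the following continuity property. Suppose $\nu_j\to\nu\neq0$ vaguely and $\nu_j(B_R)\le CR^{D+1}$ for $R\ge1$. The tails of all Gaussian integrals are then uniformly small. So $m_{\nu_j}$, its spatial derivative and the density of $\nu_j*\gamma_r$ converge locally uniformly on $\mathbb R^D\times(0,\infty)$.

Under ①, $\mu(B(x,er))/\mu(B(x,r))\to e^k$ as $r\to0$. Therefore $\mu_\tau(B_R)\le CR^{D+1}$ for all $\tau$ and all $R\ge1$, and
$$m_\tau(\eta)\to P\eta,\qquad J_\tau(\eta)\to P,\qquad \Sigma_\tau\to P/(k+2),\tag{5}$$
locally uniformly in $\eta$.

### A.2 Parallel Frames

Assume ①. A *normal field* is a bounded, locally Lipschitz map $w:[0,\infty)\to\mathbb R^D$ with
$$\int_0^\infty\big(|w'|^2+|\Sigma_\tau^{1/2}w|^2\big)\,d\tau<\infty .$$
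Such a field is uniformly continuous, so (5) gives $Pw_\tau\to0$.

**Lemma 1.** *For $|\eta|\le R$ and $0\le h\le1$,*
$$\Sigma_{\tau+h}\le C\Sigma_\tau,\qquad c\,\Sigma_\tau\le J_\tau(\eta)\le C\sum_{j\ge0}e^{-j}\Sigma_{\tau-j}.$$
*For every normal field $w$, the function $\sup_{|\eta|\le R}|J_\tau(\eta)^{1/2}w_\tau|$ is square integrable.*

*Proof.* The variance of a linear form $\ell$ under a probability measure is $\frac12\iint\ell(z-\tilde z)^2$. Restricting this double integral to a smaller ball gives the first two inequalities, because the growth bound keeps the normalizing constants between $c$ and $C$.

For the third, sort the pairs $(z,\tilde z)$ by the least $j\geq 0$ for which both lie in $B_{e^j}$. Their Gaussian weight is at most $C\exp(-ce^{2j})$. They therefore contribute at most
$$C\exp(-ce^{2j})\,e^{2j}\mu_\tau(B_{e^j})^2\,\Sigma_{\tau-j}\le Ce^{-j}\Sigma_{\tau-j}.$$

Since $\Sigma\le I$, for $\tau\ge j$ we have
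$$|\Sigma_{\tau-j}^{1/2}w_\tau|^2\le2|\Sigma_{\tau-j}^{1/2}w_{\tau-j}|^2+2j\int_{\tau-j}^\tau|w'|^2 .$$
The left side thus has integral $O(1+j^2)$ over $\tau\ge0$. Summing against $e^{-j}$ proves the last claim. ∎

A *parallel frame* is a $D\times(D-k)$ matrix $W_\tau$ whose columns are normal fields and which satisfies
$$\int_0^\infty|W^\top W'|\,d\tau<\infty,\qquad W^\top W\to I.$$
It follows that $WW^\top\to Q$. The integral condition already makes $W^\top W$ converge, and any invertible limit can be changed to $I$ by a constant change of basis.

Frames can be built from sequences. Suppose bounded matrices $W_n$ have an invertible limiting Gram matrix and
$$\sum_n\big(|\Delta W_n|^2+|\Sigma_n^{1/2}W_n|^2+|W_n^\top\Delta W_n|\big)<\infty.\tag{6}$$
By the first inequality of Lemma 1, their linear interpolation is a parallel frame after a change of basis.

We need one estimate for parallel frames. Let $H\ge0$ satisfy $\langle Hz,z\rangle\ge c|z|^2$ for $z\in T$. For large $\tau$, any vector can be written as $v=v_T+Wa$, with $v_T\in T$ and $|a|\le C|v|$. Since $|v_T|\le C|H^{1/2}(v-Wa)|$,
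$$|W'^\top v|\le C|W'|\big(|H^{1/2}v|+|H^{1/2}W||v|\big)+C|W^\top W'||v|.\tag{7}$$

**Lemma 2.** *Under ①, a parallel frame exists if and only if ② holds, and the frame of Section 3 is then one. Any two parallel frames satisfy $\widetilde W_\tau=W_\tau O+o(1)$ for a constant orthogonal matrix $O$. They converge if and only if ③ holds.*

*Proof.* If $W$ is a parallel frame, the variational formula for sums of eigenvalues and Lemma 1 give $\beta_{n+1}^2\le C\int_n^{n+1}|\Sigma_\tau^{1/2}W|^2$ for large $n$. This proves ②.

Conversely, assume ②. For large $n$, (5) gives $\Sigma_{n+1}\ge c(I-Q_{n+1})$. Hence
$$|(I-Q_{n+1})Q_n|^2\le C\operatorname{tr}(Q_n\Sigma_{n+1})\le C\beta_n^2 .$$
Let $W_{n_0}$ be an orthonormal basis of the range of $Q_{n_0}$, and put $W_{n+1}=Q_{n+1}W_n$. Then $|\Delta W_n|\le C\beta_n$, $|\Sigma_n^{1/2}W_n|\le\beta_n$, and
$$W_n^\top\Delta W_n=\Delta(W_n^\top W_n)=-(\Delta W_n)^\top\Delta W_n.$$
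So (6) holds, and the limiting Gram matrix is invertible when $n_0$ is large. Moreover $Q_n\cdots Q_{n_0}=W_nW_{n_0}^\top$, so this frame converges exactly when the product does.

Finally, take two parallel frames. By (7) with $H=\Sigma_\tau$, both $W'^\top\widetilde W$ and $W^\top\widetilde W'$ are integrable. Thus $W^\top\widetilde W$ has a limit $O$, and
$$\widetilde W=WW^\top\widetilde W+o(1)=WO+o(1).$$
Comparing Gram matrices shows that $O$ is orthogonal. ∎

If $k=D-1$, continuity and $WW^\top\to Q$ force $W$ to converge. If $k\in\{0,D\}$, then $Q_n$ is constant. This justifies the remark before Theorem 3.

### A.3 The Transport Law

We first show that differences of solutions follow the frame. We then use the known marginals of the flow to exclude a drift common to all solutions. Assume ① and ②, and let $W$ be any parallel frame.

**Lemma 3.** *For all $R,\varepsilon>0$ there is $\tau_*$ with the following property. If two solutions $\eta,\bar\eta$ of (3) stay in $B_R$ on $[a,b]\subset[\tau_*,\infty)$, then $\delta=\eta-\bar\eta$ satisfies*
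$$|W_b^\top\delta_b-W_a^\top\delta_a|\le\varepsilon .$$
*Moreover, $|P\eta_a|\le e^{a-b}|P\eta_b|+\varepsilon$.*

*Proof.* By (4), $\int_a^b|H^{1/2}\delta|^2\le2R^2$. We have
$$|(W^\top\delta)'|\le|H^{1/2}W||H^{1/2}\delta|+|W'^\top\delta|.$$
By (5), estimate (7) applies to the last term. The $L^2$ norms of $|W'|$ and $|H^{1/2}W|$ on $[a,b]$, and the $L^1$ norm of $W^\top W'$, tend to zero as $\tau_*\to\infty$. For $|H^{1/2}W|$ this is uniform over the solutions, by Lemma 1. Cauchy–Schwarz proves the first claim.

For the second, (5) gives $|(P\eta)'-P\eta|\le\varepsilon$. Integrate backward from $b$. ∎

Let $\chi(z)=(1-|z|)_+$. Let $\mathbb P_b$ be the law of the trajectory reweighted by $\chi(e^b(y_0-x))$ and normalized.

**Lemma 4.** *As $b\to\infty$, the law of $\eta_b$ under $\mathbb P_b$ converges to that of $U+QZ$, where $U$ is independent of $Z$ and has law proportional to $\chi\nu_T$.*

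*Proof.* Put $z_r=e^b(y_{re^{-b}}-x)$ and $\mathbb Q_b=\mathbb P/\mu(B(x,e^{-b}))$. Then $z_r$ solves (1) for the measure $\mu_b$, and its distribution under $\mathbb Q_b$ is $\mu_b*\gamma_r$. For $r\le1$, Jensen's inequality and the growth bound give
$$\int|\chi(z_r)-\chi(z_0)|\,d\mathbb Q_b\le\int_0^r\!\!\iint\mathbf 1_{\{|a+qz|\le1\}}|z|\,\mu_b(da)\,\gamma_1(dz)\,dq\le Cr .$$
For fixed $r$, the flow from $r$ to $1$ converges locally uniformly to the flow for $\nu_T$, which is $z\mapsto Pz+Qz/r$. So for bounded continuous $g$,
$$\int\chi(z_r)g(z_1)\,d\mathbb Q_b\to\iint\chi(a+rQz)\,g(a+Qz)\,\nu_T(da)\,\gamma_1(dz).$$
Let $r\to0$ and normalize. ∎

*Proof of Theorem 2.* Put $h_n(x)=\mathbb E^x[e^n|y_{e^{-n}}-y_0|]$. Almost every $x$ has the following properties.

1. The law of $y_1$ under $\mathbb P_b$ converges weakly to its law under $\mathbb P^x$.
2. $\liminf_n\mathcal Mh_n(x)<\infty$.
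3. $\mathbb P^x$-almost surely, $y_0=x$ and $\liminf_n|\eta_n|<\infty$.

Indeed, a $\chi$-weighted average is a convex combination of averages over centered balls. Property 1 thus follows by differentiating $x\mapsto\mathbb E^xg(y_1)$ for a countable dense set of $g\in C_c$. Properties 2 and 3 follow from Fatou's lemma and $\mathbb E|y_\sigma-y_0|^2\le D\sigma^2$. Fix such an $x$.

*Step 1: a bound at one scale.* Let $c^b$ be the solution of (3) with $c^b_b=0$. By (4), every solution satisfies
$$|c^b_\tau-\eta_\tau|\le|\eta_b|\qquad(\tau\le b).\tag{8}$$
For $b\ge n$, the $\mathbb P_b$-mean of $|\eta_n|$ is at most $1+\mathcal Mh_n(x)$. By Lemma 4 there is $L$ with $\mathbb P_b(|\eta_b|\le L)>1/2$ for all large $b$. By Markov's inequality, some trajectory therefore has both $|\eta_b|\le L$ and $|\eta_n|\le2+2\mathcal Mh_n(x)$.

Using (8) and property 2, we obtain a constant $K$ and arbitrarily large $n$ such that $|c^b_n|\le K$ for all $b\ge n$.

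*Step 2: a bound at all finer scales.* Set $R=8K+5$. Take $n$ as in Step 1, so large that Lemma 3 applies beyond $n$ with this $R$ and $\varepsilon=1$. We may also assume that for $\tau\ge n$,
$$|W_\tau^\top v|\le2|v|,\qquad |v|\le2\big(|W_\tau^\top v|+|Pv|\big).$$
The function $b\mapsto\max_{n\le\tau\le b}|c^b_\tau|$ is continuous and vanishes at $b=n$. Suppose it first reaches $R$ at $b$, with the maximum attained at $\tau$.

Both $c^b$ and $c^\tau$ stay in $B_R$ on $[n,\tau]$, so Lemma 3 gives $|W_\tau^\top c^b_\tau|\le4K+1$. Its second part, applied on $[\tau,b]$, gives $|Pc^b_\tau|\le1$. Hence $R\le8K+4$, a contradiction. By (8), every solution therefore satisfies
$$|\eta_\tau|\le R+|\eta_b|\qquad(n\le\tau\le b).\tag{9}$$
By property 3, $\eta$ is bounded on $[0,\infty)$ for $\mathbb P^x$-almost every trajectory.

*Step 3: convergence.* Fix a bounded solution $\bar\eta$. Letting $b\to\infty$ in the second part of Lemma 3 shows that $P\bar\eta_\tau\to0$.

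Given $\varepsilon>0$, choose $L$ with $\mathbb P_b(|\eta_b|>L)<\varepsilon$ for large $b$. By (9) and Lemma 3, for all large $a$ and all $b\ge a$, the $\mathbb P_b$-laws of
$$W_b^\top(\eta_b-\bar\eta_b)\qquad\text{and}\qquad W_a^\top(\eta_a-\bar\eta_a)$$
are within Prokhorov distance $\varepsilon$.

The second variable is a continuous function of $y_1$. By property 1, its law converges as $b\to\infty$ to its law $\Lambda_a$ under $\mathbb P^x$. Let $v$ be any limit point of $W_b^\top\bar\eta_b$. By Lemma 4, the first law converges to $\mathcal N(-v,I)$ along the corresponding subsequence. Since $\varepsilon$ was arbitrary,
$$\Lambda_a\to\mathcal N(-v,I)\qquad(a\to\infty).$$
The left side does not depend on $v$, so there is only one limit point.

Thus $W_\tau^\top\eta_\tau$ converges for every bounded solution. Call its limit $\zeta$. Then $\Lambda_a$ also converges to the $\mathbb P^x$-law of $\zeta-v$, so $\zeta\sim\mathcal N(0,I)$. Finally, (3) and (5) give $\xi=Q\eta+o(1)=W\zeta+o(1)$. Apply (2). ∎

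### A.4 Main Theorem

Part (a) of Theorem 1 follows from Theorem 2 and Lemma 2. For part (b), we first show that straight trajectories force flat data. Write $\rho_r$ for the image of a measure $\rho$ under $v\mapsto rv$.

**Lemma 5.** *Let $\nu\ne0$ have polynomial growth, and let $\rho\ne0$ be finite. Suppose that for all $r>0$,*
$$\nu*\rho_r\le\nu*\gamma_r,\qquad m_\nu(a+rv,r)=a\quad(a\in\operatorname{supp}\nu,\ v\in\operatorname{supp}\rho).$$
*Then $\nu$ is a multiple of Lebesgue measure on a translate of $T=(\operatorname{supp}\rho)^\perp$, and $\rho$ is dominated by the standard Gaussian on $T^\perp$.*

*Proof.* Write $m=m_\nu(\cdot,1)$. The identity
$$m_\nu\big(m(y)+r(y-m(y)),\,r\big)=m(y)\tag{10}$$
holds on $\operatorname{supp}\nu+\operatorname{supp}\rho$. This set has positive Lebesgue measure, since it carries the nonzero absolutely continuous measure $\nu*\rho$. Both sides of (10) are real analytic in $y$, so it holds everywhere.

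Suppose $\nabla m(y)$ had an eigenvalue $\ell>1$, with eigenvector $w$. Differentiating (10) along $w$, with $r=\ell/(\ell-1)$, would give $0=\ell w$. Hence
$$\nabla^2\log(\nu*\gamma_1)=\nabla m-I\le0.$$
The hypotheses are invariant under dilation of $\nu$, so every $\nu*\gamma_r$ has a log-concave density.

We now use two results of Borell (1974). Weak limits of log-concave probability measures are log-concave. A log-concave probability measure has a log-concave density on the affine hull of its support. Apply them to $e^{-|z|^2}(\nu*\gamma_r)$, normalized, as $r\to0$. It follows that $\operatorname{supp}\nu$ is convex, and that $\nu$ has a density on its affine hull which is positive and continuous in the relative interior of the support. Let $T$ be the direction of this hull, with projection $P$.

For $a$ in the relative interior and any $v$, continuity of the density gives
$$\frac{m_\nu(a+rv,r)-a}{r}\to Pv\qquad(r\to0).$$
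The point $m(y)$ lies in the relative interior, because it is the mean of a measure equivalent to $\nu$. So (10) yields $P(y-m(y))=0$ for all $y$. This says that $\nu*\gamma_1$ is invariant under translations by $T$. The same holds at every scale, and hence for $\nu$. Thus $\nu$ is a multiple of Lebesgue measure on the hull.

Now $m(a+v)=a+Pv$, so $\operatorname{supp}\rho\subset T^\perp$. The inequality $\nu*\rho\le\nu*\gamma_1$ gives the stated domination. In particular, $\operatorname{supp}\rho$ spans $T^\perp$. ∎

*Proof of Theorem 1(b).* Let $\Omega$ be the event that $(y_\sigma-y_0)/\sigma$ has a limit $V$. By (2), it suffices to prove ①–③ at almost every $x$ with $\mathbb P^x(\Omega)>0$.

By Egorov's theorem, $\Omega$ is, up to a null set, a countable union of events $K$ on which $V$ is bounded and the convergence is uniform. Fix one, and put $\rho^x=\mathbb P^x(K\cap\{V\in\cdot\})$. Consider $x$ with $\rho:=\rho^x\ne0$. After discarding a null set, we may assume that:

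- $\mathbb P^x(y_0=x)=1$;
- $x$ is a Lebesgue point of $z\mapsto\int g\,d\rho^z$ for a countable dense set of $g\in C_c$;
- $d_n:=e^{n(D+1)}\mu(B(x,e^{-n}))\to\infty$.

The last property holds because $\liminf_{r\to0}r^{-D}\mu(B(x,r))>0$ for $\mu$-almost every $x$.

*Step 1: the tangent plane.* Call $n$ a *record* if $d_n\ge d_j$ for all integers $j\le n$. There are arbitrarily large records, and at a record $\mu_n(B_{e^j})\le e^{j(D+1)}$ for all $j\ge0$. So any sequence of records tending to infinity has a subsequence along which $\mu_n\to\nu\ne0$, and the continuity property of Appendix A.1 applies.

Use $z_r$ and $\mathbb Q_n$ as in the proof of Lemma 4. By the Lebesgue point property, the distribution of $(z_0,V)$ under $\mathbb Q_n|_K$ converges vaguely to $\nu\otimes\rho$. On $K$ we have $z_r=z_0+rV+o(1)$, uniformly for bounded $r$. Since $z_r$ has distribution $\mu_n*\gamma_r$ under $\mathbb Q_n$, it follows that $\nu*\rho_r\le\nu*\gamma_r$.

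Also, each line $r\mapsto a+rv$ with $(a,v)\in\operatorname{supp}(\nu\otimes\rho)$ is a locally uniform limit of solutions of (1) for $\mu_n$. It therefore solves (1) for $\nu$, which means $m_\nu(a+rv,r)=a$. By Lemma 5, $\nu$ is a multiple of Lebesgue measure on a translate of $T=(\operatorname{supp}\rho)^\perp$.

Some trajectory in $K$ ends at $x$ itself. For it, the same limit gives $m_\nu(rV,r)=0$. So the translate contains the origin, and $\mu_n(B_1)=1$ gives $\nu=\nu_T$.

The subspace $T$ does not depend on the subsequence, so $\mu_n\to\nu_T$ along all records. In particular, $\mu_n(B_{1/e})\to e^{-k}>e^{-D-1}$ along records. The successor of every large record is therefore a record. Hence all large integers are records, and ① follows by dilation.

*Step 2: a convergent frame.* By Lemma 5, $\rho$ gives no mass to proper affine subspaces of $T^\perp$. We can thus choose trajectories $\eta^0,\dots,\eta^{D-k}$ in $K$ that end at $x$ and have affinely independent limits in $T^\perp$.

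Put $w_i=\eta^i-\eta^0$. By (4), $w_i'=H_iw_i$ and $\int_0^\infty|H_i^{1/2}w_i|^2<\infty$. Lemma 1 gives $c\Sigma_\tau\le H_i\le CI$, so each $w_i$ is a normal field. Its last assertion then shows that
$$|\langle w_j,w_i'\rangle|\le|H_i^{1/2}w_j|\,|H_i^{1/2}w_i|$$
is integrable. After a constant change of basis, the $w_i$ form a convergent parallel frame. Lemma 2 gives ② and ③. ∎

### A.5 The Winding Example

**Construction.** Identify $\mathbb R^2$ with $\mathbb C$. Let $\epsilon_n(a)\in\{\pm1\}$ encode the $n$-th binary digit of $a\in[0,1]$. Let $\lambda$ make these signs independent, with means $\pi_n=\frac12n^{-1/8}$. Set
$$S_0=0,\qquad S_n=n^{-1/8}e^{in^{3/8}},\qquad b_n=\frac{S_n-S_{n-1}}{\pi_n}=O(n^{-5/8}),$$
$$f(a)=\sum_{n\ge1}b_n\int_0^a\epsilon_n .$$
The derivative of $f$ is in $L^2(da)$, so its graph has finite length. Let $\mu$ be the image of $\lambda$ under $a\mapsto(a,f(a))$.

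The slope at generation $n$ is
$$A_n=\sum_{j\le n}b_j\epsilon_j=S_n+M_n,\qquad M_n=\sum_{j\le n}b_j(\epsilon_j-\pi_j).$$
Under $\lambda$, $M_n$ is an $L^2$-bounded martingale. So $A_n$ converges almost surely to a limit $A_\infty$. The spiral $S_n$ tends to zero but sweeps out infinite area.

*Proof of Theorem 3.* Let $\ell_n=\lceil10\log n\rceil$. The digits in positions $(n-\ell_n,n]$ are all equal with probability at most $2(3/4)^{\ell_n}$, which is summable. So for $\lambda$-almost every $a$ and all large $n$, every point of $I_n=(a-2^{-n},a+2^{-n})$ shares its first $n-\ell_n$ digits with $a$.

This has two consequences. First, for fixed $j$, the dyadic intervals of generation $n+j$ inside $I_n$ have mass ratios $\exp(O(n^{-1/8}(\log n+j)))\to1$. The magnifications of $\lambda$ at $a$ therefore converge to normalized Lebesgue measure. Second, the integral of $\epsilon_j$ over any interval is at most $2^{-j}$ in absolute value, so
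$$|f(z)-f(a)-A_n(z-a)|\le C2^{-n}n^{-5/8}\log n\qquad(z\in I_n).\tag{11}$$
Thus $f$ is differentiable at $a$, and ① holds with $T$ spanned by $(1,A_\infty)$.

Choose a smooth orthonormal basis $e_1(A),e_2(A)$ of $(1,A)^\perp$ for $A\in\mathbb R^2$. Define $g$ by $\langle g(A),dA\rangle=\langle e_1,de_2\rangle$. Up to sign, the exterior derivative of this form is the pullback of the area form of the sphere under $A\mapsto(1,A)/|(1,A)|$. So $\operatorname{curl}g$ never vanishes.

Let $A(\tau)$ be piecewise linear with $A(n\log2)=A_n$. By (11), the $e_i(A(\tau))$ are normal fields. Rotate them through an angle $\theta$ with $\theta'=\langle g(A),A'\rangle$. The resulting frame satisfies $W^\top W=I$ and $W^\top W'=0$, so it is parallel. Lemma 2 gives ②.

It remains to estimate $\theta$. Define
$$\phi(M,S)=\int_0^1\langle g(M+qS),S\rangle\,dq,\qquad \kappa(M,S)=\int_0^1q\operatorname{curl}g(M+qS)\,dq .$$
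Differentiation gives $\langle g(M+S),dS\rangle=d_S\phi+\kappa\,S\times dS$, where $\times$ is the planar cross product. By Taylor's formula, the increment of $\theta$ over the $j$-th step is
$$\Delta\big[\phi(M_j,S_j)\big]+\big\langle g(A_j)-\nabla_M\phi(M_j,S_j),\Delta M_j\big\rangle+\kappa(M_j,S_j)\,S_j\times S_{j+1}+O(j^{-5/4}).$$
The first terms telescope to a convergent sequence. The second terms are martingale differences whose conditional variances are almost surely summable, so their sum converges. In the third,
$$\kappa(M_j,S_j)\to\tfrac12\operatorname{curl}g(A_\infty)\ne0,\qquad S_j\times S_{j+1}\sim\tfrac38j^{-7/8}.$$
Hence $\theta(\tau)\sim c\,\tau^{1/8}$ with $c\ne0$. Theorem 2 was proved for any parallel frame, so $u(x_s,s)+x_0=W_\tau\zeta+o(1)$, with $\zeta\ne0$ almost surely. ∎

### A.6 Rectifiable Data

*Proof of Corollary 1, first part.* Let $\Gamma$ be the graph of a Lipschitz map $f:\mathbb R^k\to\mathbb R^{D-k}$. It suffices to verify ①–③ at $\mathcal H^k$-almost every $x=(a,f(a))$ where the density of $\mu$ with respect to $\mathcal H^k|_\Gamma$ is positive.

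Differentiation of measures and Rademacher's theorem give ①, with $T$ the graph of $\nabla f(a)$. They also give $\mu(B(x,r))\asymp r^k$ for $r\le1$. Put $r_n=e^{-n}$. If $k=D$, nothing remains to be proved. If $k=0$, then ③ is trivial, and ② follows from
$$\sum_nr_n^{-2}|z-x|^2\mathbf 1_{\{|z-x|\le r_n\}}\le C.$$
Assume from now on that $0<k<D$.

*Step 1: a martingale of slopes.* Modify $f$ outside a large cube so that it is periodic. Take $a$ uniform on the resulting torus, and let $\mathsf B$ be an independent Brownian motion. Then
$$A_n=\mathbb E\big[\nabla f(a)\mid a+\mathsf B_{r_j^2},\ 0\le j\le n\big]=(\nabla f*\gamma_{r_n})(a+\mathsf B_{r_n^2})$$
is a bounded martingale converging to $\nabla f(a)$.

Put $E_n(b)=f(b)-f(a)-A_n(b-a)$. For $|v|\le1+\sqrt k$, Parseval's identity in $a$ gives
$$r_n^{-2}\,\mathbb E|E_n(a+r_nv)|^2\le C\sum_{\omega\ne0}|\omega|^2|\hat f(\omega)|^2\min\big(r_n|\omega|,(r_n|\omega|)^{-1}\big)^2 .$$
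Indeed, the Fourier multiplier is $e^{ir\omega\cdot v}-1-ir(\omega\cdot v)e^{-r^2|\omega|^2/2+i\omega\cdot\mathsf B_{r^2}}$ with $r=r_n$, and its $L^2$ norm is $O(\min(r^2|\omega|^2,1))$. Summing over $n$ and integrating over $v$, we find that almost surely
$$\sum_nr_n^{-k-2}\int_{|b-a|\le(1+\sqrt k)r_n}|E_n(b)|^2\,db<\infty.\tag{12}$$

*Step 2: passing to $\mu$.* Let $N_n=\binom{-A_n^\top}{I}$. For $z=(z_1,z_2)$, put $h(z)=z_2-f(z_1)$. Then $N_n^\top(z-x)=h(z)+E_n(z_1)$, so
$$|\Sigma_n^{1/2}N_n|^2\le Cr_n^{-k-2}\int_{B(x,r_n)}\big(|h(z)|^2+|E_n(z_1)|^2\big)\,\mu(dz).$$
We claim that this is summable almost surely.

On $B(x,r_n)$ we have $|h|\le Cr_n$ and $|z_1-a|\le r_n$. Hence the integral over $a$ of $\sum_n r_n^{-k-2}\int_{B(x,r_n)}|h|^2d\mu$ is at most
$$C\int\sum_nr_n^{-2}|h|^2\mathbf 1_{\{|h|\le Cr_n\}}\,d\mu<\infty.$$

For the other term, let $\lambda$ be the projection of $\mu$ to $\mathbb R^k$. Take the maximal dyadic cubes $F$ with $\lambda(F)>L|F|$. They satisfy $\sum|F|\le1/L$ and $\lambda(F)\le2^kL|F|$, and $\lambda\le L\,db$ outside them. Suppose $a\notin\bigcup3F$. Any such cube meeting $B(a,r_n)$ then has side $\ell_F\le r_n$. Since $E_n$ is uniformly Lipschitz,
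$$\int_F|E_n|^2\,d\lambda\le CL\Big(\int_F|E_n|^2\,db+\ell_F^2|F|\Big).$$
The Lebesgue integrals are controlled by (12). The remaining terms, weighted by $r_n^{-k-2}$ and integrated over $a$, sum to at most
$$CL\sum_F|F|\sum_{r_n\ge\ell_F}\ell_F^2/r_n^2<\infty.$$
Letting $L\to\infty$ proves the claim.

*Step 3: the holonomy converges.* Define
$$K_n=-(N_n^\top N_n)^{-1}N_n^\top\Delta N_n,\qquad U_{n+1}=(I+K_n)U_n,\qquad U_{n_0}=I.$$
The $K_n$ are martingale differences. Their conditional second moments $q_n$ satisfy $\sum\mathbb Eq_n<\infty$.

Stop the recursion just before $\sum_{j=n_0}^nq_j$ exceeds $\varepsilon\le1$. For the stopped process, $U_n$ is a martingale and $|U_n|^2\prod_{n_0\le j<n}(1+q_j)^{-1}$ is a supermartingale. Hence $\mathbb E|U_n-I|^2\le D(e^\varepsilon-1)$. The unstopped process therefore converges to an invertible matrix with probability at least
$$1-C\varepsilon-\mathbb P\Big(\sum_{j\ge n_0}q_j>\varepsilon\Big).$$
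So almost surely this happens for some $n_0$.

For that $n_0$, put $W_n=N_nU_n$. Then $|\Delta W_n|\le C|\Delta A_n|$ and
$$W_n^\top\Delta W_n=U_n^\top N_n^\top(\Delta N_n)K_nU_n=O(|\Delta A_n|^2).$$
Thus (6) holds, and $W_n$ converges to a matrix of full rank. By Fubini's theorem, for almost every $a$ some realization of $\mathsf B$ yields a convergent parallel frame. Lemma 2 gives ② and ③. ∎

*Proof of Corollary 1, second part.* The upper $\alpha$-density of a set of finite $\mathcal H^\alpha$ measure is positive and finite at almost every point of the set (Mattila, 1995, Theorem 6.2). By differentiation, the same is true of $\mu$. Condition ① gives $\mu(B(x,r))=r^{k+o(1)}$, so it forces $k=\alpha$.

It remains to cover the points satisfying ① by Lipschitz graphs. At such a point, choose $T_0$ close to $T$ from a countable dense set of $k$-planes. For all small $r$,
$$\mu(B(x,4r))\le16^{D+1}\mu(B(x,r/4)),$$
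$$\mu\{z\in B(x,2r):\operatorname{dist}(z-x,T_0)>r/5\}<16^{-D-1}\mu(B(x,2r)).$$
Sort the points into countably many classes according to $T_0$ and the threshold for $r$.

Let $x,\tilde x$ be in one class, at a distance $r$ below the threshold. If $\operatorname{dist}(\tilde x-x,T_0)>r/2$, the second inequality at $x$ gives $\mu(B(\tilde x,r/4))<16^{-D-1}\mu(B(\tilde x,4r))$. This contradicts the first inequality at $\tilde x$. So each class is locally contained in a Lipschitz graph over $T_0$. ∎

### A.7 The Error Floor

*Proof of Theorem 4.* We first check that $k=\lceil\alpha\rceil$ qualifies. The part of $B_1$ within distance $\varepsilon$ of an affine $(k-1)$-plane is covered by $C\varepsilon^{1-k}$ balls of radius $\varepsilon$. Its $\mu_\tau$-mass is therefore at most $C\varepsilon^{\alpha-k+1}$, which is below $1/2$ for a fixed small $\varepsilon$. So the $D-k+1$ smallest eigenvalues of $\Sigma_\tau$ sum to at least $\varepsilon^2/2$. The $k$-th largest is then at least $\varepsilon^2/(2D)$.

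By (2) and admissibility, $\mathcal E_\theta(s)=\mathbb E|\xi-V|^2+o(1)$, where $V=\partial_sf_\theta(x_t,t,0)+x_0$. The flow between positive times is invertible, so $V$ is a square integrable function of $y_1$. We must show that
$$\liminf_{S\to\infty}\frac1S\int_0^S\mathbb E|\xi-V|^2\,d\tau\ge k-\alpha .$$
Since $\xi$ is bounded in $L^2$, we may assume by approximation that $V=\varphi(y_1)$ with $\varphi\in C_c^\infty$.

Let $G_\sigma$ be the map $y_\sigma\mapsto y_1$. Along the trajectory, put
$$M=\sigma\nabla G_\sigma(y_\sigma),\qquad J=\nabla m_\mu(y_\sigma,\sigma)=\operatorname{Cov}(Z\mid X+\sigma Z=y_\sigma).$$
Linearizing (3) gives $M'=-MJ$, with $M=I$ at $\tau=0$. Therefore
$$|M|^2\le D,\qquad\int_0^\infty\mathbb E|MJ^{1/2}|^2\,d\tau\le D/2.\tag{13}$$

Fix $\tau$ and realize $y_\sigma$ as $X+\sigma Z$. Let $\Pi$ project onto the top $k$ eigenvectors of $\Sigma_\tau$ at the base point $X$, chosen measurably. Then $\Pi$ is independent of $Z$. Since $V$ is a function of $y_\sigma$, Gaussian integration by parts gives
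$$\mathbb E|\xi-V|^2+\mathbb E\operatorname{tr}J=\mathbb E|Z-V|^2\ge\mathbb E|\Pi(Z-V)|^2\ge k-2\,\mathbb E\operatorname{tr}\big(\nabla\varphi(y_1)M\Pi\big).\tag{14}$$

The lower bound on $J_\tau$ in Lemma 1 used only the growth of $\mu_\tau$, which is now uniform in the base point. So $\Pi\le C\Sigma_\tau\le C_RJ$ when $|Z|\le R$, and
$$\mathbb E|M\Pi|^2\le C_R\,\mathbb E|MJ^{1/2}|^2+D\,\mathbb P(|Z|>R).$$
Average over $\tau\in[0,S]$, use (13), and let $S\to\infty$ and then $R\to\infty$. The last term of (14) has average tending to zero.

It remains to average $\mathbb E\operatorname{tr}J$. Let $q_\sigma$ be the density of $\mu*\gamma_\sigma$. The continuity equation gives $(\log q_\sigma(y_\sigma))'=D-\operatorname{tr}J$. Ahlfors regularity gives
$$c\,\sigma^{\alpha-D}e^{-(1+|Z|)^2/2}\le q_\sigma(X+\sigma Z)\le C\sigma^{\alpha-D}\qquad(\sigma\le1).$$
Hence $\int_0^S\mathbb E\operatorname{tr}J\,d\tau=\alpha S+O(1)$. Together with (14), this proves the lower bound.

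Finally, suppose $\mu$ lies in a $k$-dimensional subspace, with normal projection $Q$. Then $Q\xi=Qy_1$ at all times. The model $f(x_t,t,s)=(s-t)(Qy_1-x_0)$ is admissible and has $V=Qy_1$. For it,
$$\mathbb E|\xi-V|^2=\mathbb E|(I-Q)\xi|^2=k-\mathbb E\operatorname{tr}J,$$
whose average tends to $k-\alpha$. ∎
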